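# A tight worst case analysis of twice guillotine cuts for 2D unconstrained cutting from a roll

Claude

*Autonomous unpublished manuscript*

**Abstract.** A twice guillotine cut releases one item from the corner of a rectangle by two perpendicular cuts. Song et al. (2010) based a dynamic programming heuristic on this operation and stated a worst case ratio of 6/7 for sheets. We determine the exact ratio for a roll, where the remaining stock must always be cut across first and profit is measured per unit length. Items have a fixed orientation and may be repeated without limit. For weighted instances the ratio is $1/E=0.6223\ldots$, where $E=\sum_{h\ge1}1/(2^h-1)=1.6066\ldots$ is the Erdős–Borwein constant. This improves the guarantee $1/1.691\ldots$ that follows from the classical harmonic argument. Three cutting stages suffice for the new guarantee, and further stages cannot raise it. For unweighted instances the ratio is exactly 2/3. For the corresponding cutting stock problem, with fixed item types, growing demands and surplus items allowed, the asymptotic ratio is exactly $E$.

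**Keywords:** Worst case analysis; Dynamic programming; 2D cutting; Restricted guillotine cuts

## 1. Introduction

Steel, paper and textiles are often supplied in rolls. A common way to process a roll is to shear a piece from its end and then divide that piece into the ordered rectangles. Cutting plans become much simpler if every cut is placed at the length or width of a single ordered rectangle. This paper determines how much profit that simplification can cost.

There are $m$ types of rectangular *items*. Type $i$ has integer length $l_i>0$, integer width $w_i>0$ and real profit $p_i\ge0$. The profits are not all zero. The stock has length $L$, drawn horizontally, and width $W\ge\max_i w_i$. We write $l_{max}=\max_i l_i$. The aim is to cut out items of maximum total profit. An instance is *unweighted* if $p_i=l_iw_i$ for every $i$.

We make the following assumptions:

- Items may not be rotated, and each type may be used any number of times.
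- Cuts are guillotine cuts, and there is no limit on the number of stages.
- The stock is a roll. The items and $W$ stay fixed while $L$ grows, and patterns are compared by their profit per unit length.
- The heuristic must cut the remaining stock across before it cuts along it. Within a piece that has been cut off, both orders are allowed.

### 1.1. Literature review

Gilmore and Gomory (1966) and Beasley (1985) solved the unconstrained guillotine problem by dynamic programming over all useful cut positions. Cui (2007) introduced simple block patterns, in which every cut position is determined by one item. Song et al. (2010) studied the same recursion under the name of twice guillotine cuts. They called the resulting algorithm DPH and stated that it obtains at least 6/7 of the optimum on a sheet. Their statement allows both orders of cutting from the first step. We do not use it, and our results neither confirm nor contradict it.

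In integer programming, cuts of this kind are called *restricted*. Puchinger and Raidl (2007) and Silva et al. (2010) used them for staged patterns, and Furini et al. (2016) for unlimited stages. Becker et al. (2023) review this line of work.

The best guarantee known to us for such patterns on a roll comes from patterns with a single item type in each piece. It is $1/1.691\ldots$, where $1.691\ldots$ is the harmonic constant of Lee and Lee (1985). The same constant governs shelf algorithms for strip packing (Csirik and Woeginger, 1997). Seiden and Woeginger (2005) proved that, for arbitrary lists of rectangles, three guillotine stages give asymptotic ratio exactly $1.691\ldots$, while four stages give ratios arbitrarily close to 1. Those results limit the number of stages and leave the cut positions free. We know of no tight result for a roll when the positions are restricted and the stages are free.

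The constant $E$ is already known in one-dimensional bin packing. Graham (1972) showed that the subset sum heuristic has asymptotic ratio at least $E$. Caprara and Pferschy (2004) proved the upper bound $1.6210\ldots$, and Epstein et al. (2016) proved that $E$ is exact. We borrow two ideas from this work: Graham's item sizes, and the comparison of an item with the items that precede it in an optimal configuration. The proof of Epstein et al. does not apply directly. There the value of an item is its size, whereas here profits are arbitrary and several short items may lie alongside one long item.

### 1.2. Contributions

We prove that twice guillotine cuts on a roll always obtain at least $1/E$ of the optimal profit per unit length. The comparison may be made with arbitrary packings, guillotine or not. The proof uses only three-stage patterns, which can be found by solving $m$ one-dimensional knapsack problems.

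We also construct instances showing that $1/E$ cannot be improved. They apply to every method that cuts the roll into pieces whose lengths are item lengths, however those pieces are then packed. In particular, the ratio 6/7 does not carry over from sheets to rolls.

Finally, we obtain the exact ratio 2/3 for unweighted instances, and the exact asymptotic ratio $E$ for cutting stock with fixed item types when surplus items are allowed.

### 1.3. Outline

Section 2 defines the patterns and the recursion. Section 3 contains the worst case analysis. Section 4 treats the cutting stock problem, and Section 5 concludes.

## 2. The dynamic programming heuristic on a roll

Section 2.1 defines the cuts and Section 2.2 gives the recursion. Section 2.3 describes the three-stage patterns used in the analysis.

### 2.1. Twice guillotine cuts and roll patterns

**Definition 1** (*Twice guillotine cut*). A twice guillotine cut releases an item $i$ from a corner of a rectangle $(l,w)$ in one of two ways.

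- *Vertical first* leaves the rectangles $(l_i,w-w_i)$ and $(l-l_i,w)$.
- *Horizontal first* leaves the rectangles $(l-l_i,w_i)$ and $(l,w-w_i)$.

Either remaining rectangle may be empty. A pattern is of *twice cutting type* if it is obtained by repeating this operation. Any rectangle may be left as waste.

**Definition 2** (*Segment and roll pattern*). A *segment with leading item $j$* is a rectangle $(l_j,W)$ that contains item $j$ in a corner and a pattern of twice cutting type in the remaining rectangle $(l_j,W-w_j)$. Its *rate* is its profit divided by $l_j$. A *roll pattern* is a sequence of segments placed end to end.

Thus the roll patterns are the patterns of twice cutting type in which the remaining stock is always cut vertically first.

### 2.2. Dynamic programming recursion

Let $F(l,w)$ be the best profit of a pattern of twice cutting type in $(l,w)$. It is zero if no item fits. Otherwise it is given by the recursion of Cui (2007) and Song et al. (2010):

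$$
F(l,w)=\max_{i:\,l_i\le l,\ w_i\le w}\ \max\left\{\begin{array}{l}p_i+F(l_i,w-w_i)+F(l-l_i,w),\\ p_i+F(l-l_i,w_i)+F(l,w-w_i)\end{array}\right\}.
$$

The best segment with leading item $j$ has profit $V_j=p_j+F(l_j,W-w_j)$. Let $\bar z(L)$ be the best profit of a roll pattern in $(L,W)$, and let $z(L)$ be the best profit of any guillotine pattern. Define

$$
\bar Z=\max_j\frac{V_j}{l_j},\qquad
Z=\max\Big\{\sum_{i=1}^m k_i\frac{p_i}{l_i}\ :\ \sum_{i=1}^m k_iw_i\le W,\ \ \mathbf k\in\mathbf Z_+^m\Big\}. \tag{1}
$$

The following standard observation identifies these numbers as the two profits per unit length.

**Theorem 1.** *For every $L$,*

$$
\bar Z\,(L-l_{max})\le\bar z(L)\le\bar ZL,\qquad Z\,(L-l_{max})\le z(L)\le ZL .
$$

*The bound $ZL$ also holds for non-guillotine packings.*

**Proof.** Every segment has rate at most $\bar Z$. Repeating a best segment leaves less than $l_{max}$ of the length unused. This proves the first pair of inequalities.

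In an arbitrary packing, spread the profit of each item evenly along its length. A vertical line that avoids the edges of the items meets items of total width at most $W$. Their profits per unit length therefore sum to at most $Z$, and integration gives the bound $ZL$.

Conversely, take an optimal $\mathbf k$ in (1). Cut $k_i$ horizontal strips of width $w_i$ for each $i$, and put $\lfloor L/l_i\rfloor$ items of type $i$ in each. The profit is at least $Z(L-l_{max})$. □

Hence $\bar z(L)/z(L)$ tends to $\bar Z/Z$. The *approximation ratio* is the infimum of $\bar Z/Z$ over all instances.

### 2.3. Simple segments

**Definition 3** (*Simple segment*). Choose a type $j$ and non-negative integers $k_i$ such that $k_j\ge1$, $k_i=0$ whenever $l_i>l_j$, and $\sum_i k_iw_i\le W$. For each $i$, cut $k_i$ horizontal *lanes* of width $w_i$ from the rectangle $(l_j,W)$. Put $\lfloor l_j/l_i\rfloor$ items of type $i$ in each of them. The result is a *simple segment*.

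A simple segment is a segment in the sense of Definition 2. One lane of type $j$ is the leading item. Each further lane is opened by a horizontal first cut, which releases its first item. Its other items are released by vertical first cuts. A sequence of simple segments is a three-stage pattern.

Let $Z_S$ be the best rate of a simple segment. Then $0<Z_S\le\bar Z\le Z$. For a given $j$, the best simple segment solves an unbounded knapsack problem with capacity $W-w_j$ and values $p_i\lfloor l_j/l_i\rfloor$. So $Z_S$ can be computed in $O(m^2W)$ operations.

## 3. Worst case analysis

Section 3.1 proves two auxiliary inequalities, and Section 3.2 determines the approximation ratio. Throughout,

$$
E=\sum_{h\ge1}\frac1{2^h-1}=1.606695\ldots,\qquad v_i=\frac{p_i}{l_i}.
$$

We call $v_i$ the *rate* of item $i$. The first ten terms of the series already give $E>1+23/38$.

### 3.1. Two auxiliary inequalities

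Rescale widths and profits so that $W=1$ and $Z_S=1$. Every choice in Definition 3 then satisfies

$$
\sum_i k_i\,p_i\left\lfloor l_j/l_i\right\rfloor\le l_j. \tag{2}
$$

**Lemma 1.** *With this normalization, the following statements hold.*

(a) *We have $v_i\le1/\lfloor1/w_i\rfloor$. In particular, $v_i\le w_i/(1-w_i)$ if $w_i<1$, and $v_i\le(1+1/t)w_i$ if $w_i\le1/t$ for a positive integer $t$.*

(b) *A collection of items of total width at most $1/4$, $3/7$ or $1/2$ has total rate at most $1/3$, $23/38$ or $7/10$, respectively.*

**Proof.** For (a), apply (2) to the segment consisting of $q=\lfloor1/w_i\rfloor$ lanes of type $i$. This gives $v_i\le1/q$. The other two bounds follow from $w_i>1/(q+1)$.

For (b), let $\gamma$ be the bound on the total width. If no item is wider than $1/3$, the total rate is at most $4\gamma/3$, which equals $1/3$, $4/7$ or $2/3$.

Otherwise $\gamma$ is $3/7$ or $1/2$, and exactly one item is wider than $1/3$. Its rate is at most $1/2$. The other items have total width at most $x=\gamma-1/3$, so by (a) their total rate is at most $x/(1-x)$. This equals $2/19$ or $1/5$. □

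The second inequality bounds the rate of one item by two quantities that will telescope. One measures the width used by the item. The other measures the relative increase in profit that it causes. For $0\le x\le1/2$, put

$$
f(x)=\sum_{h\ge1}\frac{x^h}{2^h-1},\qquad \Psi(x)=f(x)+\frac23\ln(1-x).
$$

The function $f$ is convex, and summing geometric series gives

$$
f(2x)-f(x)=\frac{x}{1-x}\quad(0\le x\le 1/4),\qquad f(1/2)=E-1. \tag{3}
$$

We have $\Psi(x)=\sum_{h\ge1}c_hx^h$, where $c_h=\frac1{2^h-1}-\frac2{3h}$. Here $c_1=1/3$, $c_2=0$ and $c_h<0$ for $h\ge3$. Thus $\Psi$ is concave. Keeping four terms of $f'(1/2)$ gives

$$
\Psi'(x)\ge\Psi'(1/2)>1+\frac13+\frac3{28}+\frac1{30}-\frac43>0.14\qquad(0\le x\le1/2). \tag{4}
$$

In particular, $\Psi$ is increasing. Also $\Psi(0)=0$.

**Lemma 2.** *Let $0<a\le\gamma\le1/2$ and $q=\lfloor\gamma/a\rfloor$. If $0\le v\le a/(1-a)$ and $qv<1$, then*

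$$
v\le\Psi(\gamma)-\Psi(\gamma-a)+\frac23\ln\Big(1+\frac v{1-qv}\Big).
$$

**Proof.** Define

$$
\varphi=v-\frac23\ln\Big(1+\frac v{1-qv}\Big),\qquad b=\frac1{2q+2},\qquad \Delta(x)=\Psi((q+1)x)-\Psi(qx).
$$

The coefficient of $x^h$ in $\Delta$ is $c_h((q+1)^h-q^h)$, which is non-positive for $h\ge2$. So $\Delta$ is concave on $[0,b]$.

We first prove that

$$
\varphi\le\Delta(b). \tag{5}
$$

If $q=1$, then $\varphi=v+\frac23\ln(1-v)$, which is largest at $v=1/3$. By (3), its maximum $\frac13+\frac23\ln\frac23$ equals $\Delta(1/4)$.

If $q\ge2$, put $\nu=q-1/2$ and $\xi=1-\nu v>0$. The inequality $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$ gives

$$
\varphi\le v-\frac{2v}{3\xi}=\frac1\nu\Big(\frac53-\xi-\frac2{3\xi}\Big)\le\frac1\nu\Big(\frac53-2\sqrt{\frac23}\Big)<\frac{0.035}{\nu}.
$$

Since $2q+2\le4\nu$, the last expression is at most $0.14\,b$. By (4), this is less than $\Delta(b)$. So (5) holds.

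*Case 1: $a\ge b$.* Since $\Psi$ is increasing and concave,

$$
\Psi(\gamma)-\Psi(\gamma-a)\ge\Psi(\gamma)-\Psi(\gamma-b)\ge\Psi(1/2)-\Psi(1/2-b)=\Delta(b)\ge\varphi.
$$

*Case 2: $a<b$.* Put $\alpha=v/(1+v)$, so that $\alpha\le a$. The convexity of $f$ and (3) give

$$
f((q+1)\alpha)-f(q\alpha)\ge f(2\alpha)-f(\alpha)=v.
$$

Moreover,

$$
\frac{1-q\alpha}{1-(q+1)\alpha}=1+\frac v{1-qv}.
$$

Hence $\Delta(\alpha)\ge\varphi$. As $\alpha\le a<b$ and $\Delta$ is concave, (5) yields $\Delta(a)\ge\varphi$. Finally, $\gamma<(q+1)a<1/2$, so the concavity of $\Psi$ gives $\Psi(\gamma)-\Psi(\gamma-a)\ge\Delta(a)\ge\varphi$. □

### 3.2. Approximation ratio

We begin with the unweighted case, which is elementary.

**Theorem 2.** *For unweighted instances, the approximation ratio of roll patterns is exactly $2/3$.*

**Proof.** Here $v_i=w_i$, so $Z\le W$. If some $w_i\le W/2$, the simple segment that uses only type $i$ has rate $\lfloor W/w_i\rfloor w_i>2W/3$. If there is no such type, then $Z=\max_i w_i=\bar Z$.

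For tightness, take an integer $N\ge3$, the width $W=3N$, and the two items

$$
(l_1,w_1)=(N,\,2N-1),\qquad (l_2,w_2)=(2N-1,\,N+1).
$$

Then $Z=3N$. A segment of length $N$ holds only one item and has rate $2N-1$. In a segment of length $2N-1$, every item crosses the vertical center line. The best choices are one item of each type, with rate $2N+1$, and two items of type 2, with rate $2N+2$. Thus $\bar Z/Z=(2N+2)/(3N)$, which tends to $2/3$. □

**Theorem 3.** *Every instance satisfies $Z\le E\,Z_S$. Consequently, $\bar Z/Z\ge1/E$.*

**Proof.** Normalize so that $W=1$ and $Z_S=1$, and suppose that $Z>E$. Take an optimal vector in (1). List its items with multiplicity as $1,\ldots,n$, in such a way that

$$
l_1\le\cdots\le l_n,\qquad\sum_{i=1}^n w_i\le1,\qquad\sum_{i=1}^n v_i=Z.
$$

From now on, indices refer to this list. Inequality (2) still applies, because lanes of the same type can be counted together. The proof has four steps.

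*Step 1: There is one wide item, and no item is three times as long.*

If all the widths were at most $1/2$, Lemma 1(a) would give $Z\le3/2$. So there is a unique item $s$ with $w_s>1/2$. The other items have total width less than $1/2$, and Lemma 1(b) gives

$$
v_s\ge Z-0.7>0.9. \tag{6}
$$

Divide all lengths and profits by $l_s$. This preserves all rates and makes $l_s=1$ and $p_s=v_s$.

Suppose that $l_n\ge3$. Apply (2) with $j=n$ and one lane for every item. We have $\lfloor x\rfloor>x/2$ for $x\ge1$, and $\lfloor x\rfloor>3x/4$ for $x\ge3$. Therefore

$$
1\ge\frac34v_s+\frac12(Z-v_s)=\frac Z2+\frac{v_s}4>0.8+0.225,
$$

which is impossible. Hence $l_n<3$.

*Step 2: The items up to $s$.*

Define

$$
y=\sum_{i<s}p_i\lfloor1/l_i\rfloor,\qquad u=v_s+y,\qquad\gamma_j=1-\sum_{i\le j}w_i.
$$

Thus $u$ is the profit of the segment of length 1 that has one lane for each item $i\le s$. By (2) and (6), we have $0.9<u\le1$. Since $\lfloor1/l_i\rfloor>1/(2l_i)$ for $i<s$,

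$$
\sum_{i\le s}v_i\le v_s+2y=u+y. \tag{7}
$$

We claim that

$$
\sum_{i\le s}v_i\le u+\frac{1-u}6. \tag{8}
$$

This is clear if $s=1$. Otherwise put $\lambda=\sum_{i<s}w_i$ and $k=\lfloor\gamma_s/\lambda\rfloor$. The segment of length 1 has room for $k$ additional lanes of each item $i<s$. So (2) gives

$$
u+ky\le1. \tag{9}
$$

We also have $\gamma_s<(k+1)\lambda$ and $\gamma_s+\lambda<1/2$. Hence the items after $s$ have total width at most

$$
\gamma_s<\frac{k+1}{2k+4}.
$$

- If $k=0$, then $\gamma_s<1/4$ and $u+y=2u-v_s<1.1$. By (7) and Lemma 1(b), $Z<1.1+1/3<E$.
- If $1\le k\le5$, then $\gamma_s<3/7$, and $u+y\le1$ by (9). Hence $Z\le1+23/38<E$.

Both cases contradict $Z>E$. So $k\ge6$, and (7) and (9) imply (8).

*Step 3: The items after $s$.*

For $j>s$, put

$$
q_j=\lfloor\gamma_{j-1}/w_j\rfloor\ge1,\qquad B_j=\lfloor l_j\rfloor\,u+\sum_{s<i<j}p_i>0.
$$

Consider the simple segment with leading item $j$ that has one lane for each $i<j$ and $q_j$ lanes for $j$. Since $\lfloor l_j/l_i\rfloor\ge\lfloor l_j\rfloor\lfloor1/l_i\rfloor$, the lanes of the items $i\le s$ have profit at least $\lfloor l_j\rfloor u$. Therefore (2) gives

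$$
B_j+q_jp_j\le l_j. \tag{10}
$$

It follows that $q_jv_j<1$ and that $v_j/(1-q_jv_j)\le p_j/B_j$. By Lemma 1(a), we may apply Lemma 2 with $a=w_j$ and $\gamma=\gamma_{j-1}$. This gives

$$
v_j\le\Psi(\gamma_{j-1})-\Psi(\gamma_j)+\frac23\ln\frac{B_j+p_j}{B_j}.
$$

Sum over $j>s$, and use $\Psi(\gamma_n)\ge0$ and $\Psi(\gamma_s)\le\Psi(1/2)=E-1-\frac23\ln2$. We obtain

$$
\sum_{j>s}v_j\le E-1+\frac23\ln\frac\Pi2,\qquad\text{where }\ \Pi=\prod_{j>s}\frac{B_j+p_j}{B_j}. \tag{11}
$$

*Step 4: Bounding the product.*

By Step 1, every item after $s$ has $\lfloor l_j\rfloor\in\{1,2\}$. Let $Q$ be the total profit of those with $\lfloor l_j\rfloor=1$. Their total width is less than $1/2$. If there are any, two lanes for each of them fit in a segment led by the longest one. That segment has length less than 2, so (2) gives $2Q<2$. In every case, $Q\le1$.

The factors of $\Pi$ with $\lfloor l_j\rfloor=1$ telescope to $(u+Q)/u$. If there are factors with $\lfloor l_j\rfloor=2$, they telescope to

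$$
\frac{B_n+p_n}{2u+Q}\le\frac{3}{2u+Q},
$$

by (10) and $l_n<3$. If there are none, their product is 1. The same bound then holds because $2u+Q\le3$.

Since $(u+Q)/(2u+Q)$ increases with $Q$,

$$
\Pi\le\frac{3(u+Q)}{u(2u+Q)}\le\frac{3(1+u)}{u(1+2u)}.
$$

Together with (8) and (11), this yields

$$
Z\le E-\frac56(1-u)+\frac23\chi(u),\qquad\text{where }\ \chi(u)=\ln\frac{3(1+u)}{2u(1+2u)}. \tag{12}
$$

The function $\chi$ is convex, because both $\ln(1+1/u)$ and $-\ln(1+2u)$ are convex. We have $\chi(1)=0$. Also $\chi(0.9)=\ln(95/84)<1/8$, since

$$
e^{1/8}>1+\frac18+\frac1{128}=\frac{145}{128}>\frac{95}{84}.
$$

Therefore $\chi(u)\le\frac54(1-u)$ on $[0.9,1]$. Now (12) gives $Z\le E$, a contradiction. □

Theorems 1 and 3 also give the finite bound $\bar z(L)\ge(1-l_{max}/L)\,z(L)/E$ for $L\ge l_{max}$. The next theorem shows that the constant is best possible. Its widths follow Graham's construction.

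**Theorem 4.** *For every $m\ge1$ there is an instance with $m$ item types and integer data for which*

$$
\bar Z=1\qquad\text{and}\qquad Z\ge\sum_{i=1}^m\frac1{2^i-1}.
$$

*In this instance, every packing of a rectangle $(l_j,W)$ has profit at most $l_j$. Consequently, the approximation ratio of roll patterns is exactly $1/E$.*

**Proof.** Let $N=2^m$ and $W=mN$. For $i=1,\ldots,m$, put

$$
p_i=\frac N{2^i},\qquad l_i=N-p_i,\qquad w_i=mp_i+1.
$$

The widths sum to $m(N-1)+m=W$, and $p_i/l_i=1/(2^i-1)$. Taking one item of each type in (1) gives the bound on $Z$.

Consider any non-empty packing of $(l_j,W)$, and let $P$ be its profit. Only the types $i\le j$ fit. Each has length at least $N/2>l_j/2$, so all the packed items cross the vertical center line. Their widths therefore sum to at most $W=mN$. This sum is greater than $mP$, so $P<N$.

But $P$ and $N$ are both multiples of $p_j$. Hence $P\le N-p_j=l_j$, and so $\bar Z\le1$. The segment that contains one item of type 1 has rate 1, so $\bar Z=1$. Letting $m$ grow and applying Theorem 3 completes the proof. □

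As an example, take $m=4$. The roll has width 64, and the items $(l_i,w_i,p_i)$ are

$$
(8,33,8),\qquad(12,17,4),\qquad(14,9,2),\qquad(15,5,1).
$$

No roll pattern has rate above 1. A piece of length 840, with one lane for each type, has profit 1296 and no waste. So the ratio is at most $840/1296=35/54$, which is already below $2/3$.

The same ratio arises if DPH may use both orders of cutting everywhere, but no horizontal cut may be longer than a fixed blade length $D\ge l_{max}$. Every roll pattern respects this limit. Conversely, DPH must cut vertically first until the remaining stock has length at most $D$, so its profit is at most $\bar ZL+ZD$. Its limiting rate is therefore $\bar Z$. If $D$ is a common multiple of the item lengths, general guillotine patterns still attain the rate $Z$ under the same limit.

## 4. Application to the cutting stock problem

Now suppose that at least $d_i\ge1$ items of type $i$ must be produced, and that the length of roll used is to be minimized. Surplus items are allowed. Let $L^*$ be the least length needed by an arbitrary packing, and let $\bar L$ be the least length needed by a roll pattern.

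**Theorem 5.** *For all item types and demands,*

$$
\bar L\le E\,L^*+m\,l_{max},
$$

*and this bound is achieved with simple segments. For every $c<E$, there is a fixed list of item types and a sequence of demands for which $L^*\to\infty$ and $\bar L\ge cL^*$.*

**Proof.** We use the pattern formulation of Gilmore and Gomory (1961). For a simple segment $S$, let $\ell(S)$ be its length and let $a_i(S)$ be its number of items of type $i$. Consider the linear program

$$
\min\Big\{\sum_S\ell(S)x_S\ :\ \sum_Sa_i(S)x_S\ge d_i\ \ (i=1,\ldots,m),\ \ x\ge0\Big\}.
$$

Take an optimal dual solution $(p_i)$ as the vector of profits. Dual feasibility says that $Z_S\le1$, so Theorem 3 gives $Z\le E$. By Theorem 1, applied to a packing of length $L^*$, the value of the linear program satisfies

$$
\sum_i d_ip_i\le ZL^*\le EL^*.
$$

A basic optimal solution has at most $m$ positive variables. Rounding them up adds at most $m\,l_{max}$ to the length, which proves the first claim.

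For the second claim, use the instance of Theorem 4, with $m$ so large that $\sum_{i\le m}1/(2^i-1)\ge c$. Let $T$ be a common multiple of the lengths, and put $d_i=T/l_i$. One lane for each type shows that $L^*\le T$.

Every roll pattern has rate at most 1, so

$$
\bar L\ge\sum_i d_ip_i=T\sum_{i=1}^m\frac1{2^i-1}\ge cL^*.
$$

Finally, $L^*\ge d_1l_1=T$, and $T$ can be arbitrarily large. □

## 5. Conclusion

When a roll must be cut across first, the worst case ratio of twice guillotine cuts is exactly $1/E$ for weighted instances and $2/3$ for unweighted instances. For cutting stock with fixed item types and surplus allowed, the asymptotic ratio is exactly $E$. Simple three-stage patterns achieve all three guarantees. Improving any of them requires cross cuts at distances that are not single item lengths, or lengthwise cuts through the stock itself.

Our analysis relies on the stock being long compared with the items. It does not determine the ratio on a short sheet. It would be interesting to know whether the guarantee $1/E$ holds on every sheet when the direction of the first-stage cuts is prescribed.

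## References

Beasley, J.E., 1985. Algorithms for unconstrained two-dimensional guillotine cutting. Journal of the Operational Research Society 36, 297–306.

Becker, H., Martin, M., Araujo, O., Buriol, L.S., Morabito, R., 2023. Comparative analysis of mathematical formulations for the two-dimensional guillotine cutting problem. arXiv:2308.04965.

Caprara, A., Pferschy, U., 2004. Worst-case analysis of the subset sum algorithm for bin packing. Operations Research Letters 32, 159–166.

Csirik, J., Woeginger, G.J., 1997. Shelf algorithms for on-line strip packing. Information Processing Letters 63, 171–175.

Cui, Y., 2007. Simple block patterns for the two-dimensional cutting problem. Mathematical and Computer Modelling 45, 943–953.

Epstein, L., Kleiman, E., Mestre, J., 2016. Parametric packing of selfish items and the Subset Sum algorithm. Algorithmica 74, 177–207. arXiv:0907.4311.

Furini, F., Malaguti, E., Thomopulos, D., 2016. Modeling two-dimensional guillotine cutting problems via integer programming. INFORMS Journal on Computing 28, 736–751.

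Gilmore, P.C., Gomory, R.E., 1961. A linear programming approach to the cutting-stock problem. Operations Research 9, 849–859.

Gilmore, P.C., Gomory, R.E., 1966. The theory and computation of knapsack functions. Operations Research 14, 1045–1074.

Graham, R.L., 1972. Bounds on multiprocessing anomalies and related packing algorithms. In: Proceedings of the AFIPS Spring Joint Computer Conference, pp. 205–217.

Lee, C.C., Lee, D.T., 1985. A simple on-line bin-packing algorithm. Journal of the ACM 32, 562–572.

Puchinger, J., Raidl, G.R., 2007. Models and algorithms for three-stage two-dimensional bin packing. European Journal of Operational Research 183, 1304–1327.

Seiden, S.S., Woeginger, G.J., 2005. The two-dimensional cutting stock problem revisited. Mathematical Programming 102, 519–530.

Silva, E., Alvelos, F., Valério de Carvalho, J.M., 2010. An integer programming model for two- and three-stage two-dimensional cutting stock problems. European Journal of Operational Research 205, 699–708.

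Song, X., Chu, C.B., Lewis, R., Nie, Y.Y., Thompson, J., 2010. A worst case analysis of a dynamic programming-based heuristic algorithm for 2D unconstrained guillotine cutting. European Journal of Operational Research 202, 368–378.
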